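# If the constraints are convex, a random feasible point generalizes optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact solution of a convex program with $n$ random constraints in $\mathbb R^d$ violates a new constraint with probability $O(d/n)$ (Calafiore & Campi, 2005). Other feasible points can fail completely, because convex sets have infinite VC dimension. We determine what happens to a typical one. We show that *a feasible point drawn from any log-concave prior has violation probability at most $(8d+2\ln(1/\delta))/n$ with confidence $1-\delta$*, for arbitrary convex constraints. This rate is optimal. It follows from a sharp geometric inequality: the leave-one-out violation probabilities of any family of convex sets sum to at most $2d$. We extend the result to tempered posteriors of arbitrary nonnegative convex losses.

## 1 Introduction

In many learning problems, each example $z$ rules out all parameters outside a convex set $C_z\subseteq\mathbb R^d$, and the learner must find a parameter that the next example will not rule out. Multiclass and structured linear prediction, inverse linear optimization, and the scenario approach to robust design all have this form. The Bayesian solution is to condition a prior on the feasible set $C_{z_1}\cap\dots\cap C_{z_n}$, and then to return a random draw (the Gibbs learner) or the mean (the Bayes point). Does this solution achieve the optimal error, of order $d/n$, when the prior has nothing to do with the data?

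One line of work studies the *extreme* feasible points. The unique minimizer of a fixed convex objective is determined by at most $d$ constraints. Its expected violation probability is therefore at most $d/(n+1)$ (Clarkson, 1995; Gärtner & Welzl, 2001; Calafiore & Campi, 2005), and it satisfies optimal tail bounds (Campi & Garatti, 2008; Bousquet et al., 2020). These arguments need the output to stay exactly the same when any other constraint is deleted. A posterior can change with every deletion, so they do not apply to it.

A second line controls *all* feasible points, through the VC dimension (de Farias & Van Roy, 2004) or through the number of constraints that shape the feasible set (Pantazis et al., 2020). For general convex sets, the first can be infinite and the second can be $n$. The failure is real: empirical minimizers can be useless even in the plane (Feldman, 2016), and in multiclass linear prediction the worst consistent learner deteriorates with the number of labels (Daniely & Shalev-Shwartz, 2014).

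A third line studies *typical* feasible points, which perform well in experiments (Herbrich et al., 2001; Theisen et al., 2021). Haussler et al. (1994) obtain the rate $d/n$ for classes of VC dimension $d$ when the target is drawn from the prior. PAC-Bayes bounds (McAllester, 1999) allow any target, but they depend on the prior mass of the feasible set, and they cannot give distribution-free guarantees even for thresholds (Livni & Moran, 2020). For a uniform prior, a union bound combined with the quantitative Helly theorem (Bárány et al., 1982; Naszódi, 2016) gives $O(d\ln n/n)$. We know of no earlier bound of order $d/n$ for general convex constraints.

This work answers the question affirmatively, for every log-concave prior and every distribution over convex sets whose samples leave positive prior mass. We need no margin, no smoothness and no bound on the complexity of the sets.

**Contributions.** **(i)** We prove in Section 3 that the leave-one-out violation probabilities sum to at most $2d$, and that this constant is exact. **(ii)** We deduce in Section 4 that the Gibbs learner and the Bayes point attain the optimal rate $(d+\ln(1/\delta))/n$, and we show that no rate holds uniformly over general priors. **(iii)** We extend the bounds in Section 5 to unbounded convex losses at every temperature.

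## 2 Background

### 2.1 Notation

The sample $S=(z_1,\dots,z_n)$ is i.i.d. from an unknown distribution. We write $S_I$ for the subsample indexed by $I\subseteq[n]$, and $S_{-i}$ for $S$ without $z_i$. We use the same symbol for a distribution and its density. A density is log-concave if it has the form $e^{-H}$ with $H:\mathbb R^d\to(-\infty,\infty]$ convex. Unless stated otherwise, the prior $\pi$ is a log-concave probability density on $\mathbb R^d$. Gaussian and Laplace priors qualify, as do uniform priors on convex bodies. The conditional distribution of $\mu$ on a set $C$ is $\mu|_C$.

We use three standard facts (Prékopa, 1973; Lovász & Vempala, 2007).

- **(F1)** Log-concavity is preserved by products, by conditioning on convex sets, and by taking the law of a nonconstant affine function. For convex $A,B$ and $a\in[0,1]$, a log-concave $\mu$ satisfies $\mu((1-a)A+aB)\ge\mu(A)^{1-a}\mu(B)^a$.
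- **(F2)** A log-concave probability density is bounded, has exponentially decaying tails and finite entropy, and is continuous in the interior of its support.
- **(F3)** (Grünbaum's inequality.) Every halfspace whose boundary contains the mean of a log-concave distribution has mass at least $1/e$.

### 2.2 Posteriors and leave-one-out error

A jointly measurable factor $\kappa(w,z)\in[0,1]$ defines the evidence, the posterior and the risk:
$$
Z(S)=\int\prod_{i=1}^n\kappa(w,z_i)\,\pi(w)\,dw,\qquad
\rho_S(w)=\frac{\pi(w)\prod_i\kappa(w,z_i)}{Z(S)},\qquad
R(w)=1-\mathbb E_z\,\kappa(w,z).
$$
We assume that $Z(S)>0$ almost surely at every sample size, so that the posterior exists. No lower bound on $Z(S)$ is assumed. The posterior mean is $m_S$.

In Sections 3 and 4, $\kappa(w,z)=\mathbf 1\{w\in C_z\}$ with $C_z$ convex. Then $\rho_S$ is the prior conditioned on the feasible set, and $R(w)$ is the probability that $w$ violates a new constraint. In Section 5, $\kappa=e^{-\lambda\ell}$ for a convex loss $\ell$.

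**Definition 1.** The *leave-one-out sum* of $S$ is
$$
\Delta(S)=\sum_{i=1}^n\Big(1-\frac{Z(S)}{Z(S_{-i})}\Big)=\sum_{i=1}^n\mathbb E_{w\sim\rho_{S_{-i}}}\big[1-\kappa(w,z_i)\big].
$$

If $S'$ is a sample of size $n+1$, exchangeability gives
$$
\mathbb E_S\,\mathbb E_{w\sim\rho_S}R(w)=\frac{\mathbb E\,\Delta(S')}{n+1}. \tag{1}
$$

## 3 Convexity implies that few constraints matter

Every constraint may affect the posterior. Our main inequality says that their total effect is bounded by the dimension. The proofs for this section are in Appendix A.

**Theorem 2.** *Let $C_1,\dots,C_n\subseteq\mathbb R^d$ be convex sets whose intersection $V$ has $\pi(V)>0$. Put $V_{-i}=\bigcap_{j\ne i}C_j$. Then*
$$
\sum_{i=1}^n\Big(1-\frac{\pi(V)}{\pi(V_{-i})}\Big)\le 2d .
$$
*For every $d$ and $n\ge 2d$, the bound $2d$ cannot be lowered. If $\pi$ is Gaussian with covariance $\Sigma$, then $d$ can be replaced by*
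$$
d_{\mathrm{eff}}=d-\operatorname{tr}\big(\Sigma^{-1}\operatorname{Cov}(\pi|_V)\big).
$$

The quantity $d_{\mathrm{eff}}$ is the number of well-determined parameters of MacKay (1992), computed with the exact posterior covariance. By (1), it bounds the expected risk even when the prior is wrong and the posterior is far from Gaussian.

To prove the theorem, we dilate $V$ about the posterior mean. The logarithm of its mass grows at rate at most $d$. The next result shows that each constraint contributes to this rate at least half of its leave-one-out violation probability.

**Proposition 3.** *Let $\mu$ be a log-concave probability density in any dimension, and let $C$ be a closed convex polyhedron with $\mu(C)>0$. Let $m$ be the mean of $\mu|_C$, and put $C^\varepsilon=m+(1+\varepsilon)(C-m)$. Then*
$$
\liminf_{\varepsilon\downarrow0}\frac{\mu(C^\varepsilon\setminus C)}{\varepsilon}\ \ge\ \frac12\,\mu(C)\big(1-\mu(C)\big).
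$$

The bound depends neither on the dimension nor on the number of facets, which lets us pass to arbitrary convex sets in Theorem 2. Deleting the facets one at a time would not prove it, since deleting any single facet may add almost no mass while deleting all of them adds a great deal. Our proof divides space into convex cells, one per facet, in each of which $C$ has the same relative mass. The problem in each cell is then one-dimensional.

> **Insight 1.** The $i$-th term in Theorem 2 equals the total variation distance between $\pi|_V$ and $\pi|_{V_{-i}}$. An optimizer depends fully on at most $d$ constraints. A posterior can depend slightly on all of them, but the total dependence is at most $2d$.

**Related work on dilation.** The dilation inequalities of Borell (1974) and Lovász & Simonovits (1993) concern symmetric sets. So does the Gaussian Poincaré inequality for convex influences of De et al. (2022). Nazarov et al. (2003) treat general sets, but enlarge them along all chords, and that enlargement does not have the growth bound $d$ that we need. Splitting a measure into balanced convex pieces is the idea behind localization (Lovász & Simonovits, 1993). We find our cells by a variational argument of the kind used in semi-discrete optimal transport (Aurenhammer et al., 1998). We do not use the Kannan–Lovász–Simonovits isoperimetric inequality (see Bizeul et al., 2026).

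## 4 Random feasible points, Bayes points and the optimal rate

Equation (1) converts Theorem 2 into a bound in expectation. The theorem also holds for every subsample, and this yields exponential tails. The proofs for this section are in Appendix B.

**Proposition 4.** *Let $\kappa$ be any factor as in Section 2.2. Let $D(S)$ be measurable, with $\Delta(S_I)\le D(S)$ for all $I\subseteq[n]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$ and $w\sim\rho_S$,*
$$
R(w)\le\frac{4D(S)+2\ln(1/\delta)}{n}.
$$
*With probability at least $1-\delta$ over $S$, the same bound holds for $\mathbb E_{\rho_S}R$.*

This proposition plays the role of the stable compression bound of Bousquet et al. (2020). Like theirs, its proof compares the learner with one trained on half of the sample. It does not need a compression set.

**Theorem 5.** *For convex constraints and any log-concave prior, the following hold.*

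1. *The expected risk satisfies $\mathbb E_S\mathbb E_{\rho_S}R\le 2d/(n+1)$.*
2. *With probability at least $1-\delta$ over $S$ and $w\sim\rho_S$,*
$$
R(w)\le\frac{8d+2\ln(1/\delta)}{n}.
$$
3. *With probability at least $1-\delta$ over $S$, the same bound holds for $\mathbb E_{\rho_S}R$. Moreover, $R(m_S)\le e\,\mathbb E_{\rho_S}R$ always.*

For $d\ge2$, no algorithm improves this rate by more than a constant factor. Indeed, the constraints $\{w_j>0\}$ and $\{w_j<0\}$ with a Gaussian prior encode the problem of learning arbitrary labels on $d$ points. That problem needs $\Omega((d+\ln(1/\delta))/\epsilon)$ examples to reach error $\epsilon$ (Blumer et al., 1989; Ehrenfeucht et al., 1989).

Neither the choice of a typical point nor the condition on the prior can be dropped. The following example adapts the planar construction of Feldman (2016).

**Proposition 6.** *For every $n$ and $\eta\in(0,1/3)$, there is a distribution over compact convex subsets of $\mathbb R^2$, all containing a common disc, such that:*

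1. *With probability at least $1-\eta$, some feasible point has risk $1-\eta$.*
2. *For some everywhere positive prior density, a draw $w\sim\rho_S$ has risk $1-\eta$ with probability at least $1-3\eta$.*

> **Insight 2.** The feasible set can contain points that violate almost every new constraint. A general prior can favor those points. A log-concave prior cannot, however badly its location and scale are chosen.

**Multiclass and structured prediction:** Consider the predictors $x\mapsto\arg\max_y\langle w,\psi(x,y)\rangle$, with a countable label set and features in $\mathbb R^d$. The parameters for which $y$ is the unique maximizer form a convex set $C_{(x,y)}$. Whenever the consistent parameters have positive prior mass, Theorem 5 bounds the classification error of the Gibbs learner and of the Bayes point by $O((d+\ln(1/\delta))/n)$. The number of labels, the margin and the feature norms do not enter.

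**Scenario optimization:** Let $c$ be a convex objective on $\mathbb R^d$, let $K$ be a convex body, and take $\pi\propto e^{-\beta c}\mathbf 1_K$. A posterior draw has expected objective within $d/\beta$ of the constrained optimum (Kalai & Vempala, 2006; see Lemma 13). Theorem 5 holds for every $\beta>0$. So these approximate solutions keep the expected violation guarantee of the exact solution, up to a factor of two. If a sampler has total variation error $\eta$, the failure probability in part 2 grows by at most $\eta$.

## 5 Convex losses and tempered posteriors

With noisy data, hard constraints are usually replaced by a loss. Let $\ell(\cdot,z):\mathbb R^d\to[0,\infty)$ be convex, and let $\lambda>0$ be an inverse temperature. The factor $\kappa=e^{-\lambda\ell}$ gives the tempered posterior, with risk
$$
R(w)=\mathbb E_z\big[1-e^{-\lambda\ell(w,z)}\big].
$$
This risk is within a constant factor of the truncated loss $\mathbb E_z\min\{\lambda\ell(w,z),1\}$. Some truncation is needed, since we assume nothing that makes the expected loss finite.

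Define the penalty of the prior and the best penalized training loss by
$$
\Omega(v)=\ln\frac{\sup\pi}{\pi(v)},\qquad
\Lambda(S)=\inf_v\Big\{\lambda\sum_{i=1}^n\ell(v,z_i)+\Omega(v)\Big\}.
$$
For a uniform prior, $\Omega$ vanishes on the support. For $\mathcal N(0,\sigma^2I)$, it equals $\|v\|^2/(2\sigma^2)$. The next theorem is proved in Appendix C.

**Theorem 7.** *For every nonnegative convex loss, every log-concave prior and every $\lambda>0$,*
$$
\Delta(S)\ \le\ 14\,\mathbb E_{\rho_S}\Big[\lambda\sum_{i=1}^n\ell(w,z_i)\Big]+6d\ \le\ 14\Lambda(S)+20d .
$$
*Consequently, with probability at least $1-\delta$ over $S$ and $w\sim\rho_S$,*
$$
R(w)\le\frac{56\Lambda(S)+80d+2\ln(1/\delta)}{n}.
$$
*With probability at least $1-\delta$ over $S$, the same bound holds for $\mathbb E_{\rho_S}R$.*

As an example, let $\ell$ be the log-loss of softmax regression or of a conditional random field, and let $\lambda=1$. A misclassified label has model probability at most $1/2$, so the classification error is at most $2R(w)$. The Bayesian posterior under a Gaussian prior therefore has error
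$$
O\Big(\frac1n\Big[\min_v\Big\{\sum_i\ell(v,z_i)+\frac{\|v\|^2}{2\sigma^2}\Big\}+d+\ln\frac1\delta\Big]\Big)
$$
under every data distribution.

> **Insight 3.** The bound charges for the prior *density* at a good parameter, relative to the mode. It does not charge for the prior *mass* near that parameter. In particular, it only improves when the Gaussian prior is widened.

**Related work on tempered posteriors.** PAC-Bayes and regret bounds (Kakade & Ng, 2004; Zhang, 2006; Catoni, 2007) pay a Kullback–Leibler term. For regular parametric losses, this term is of order $d$ times a logarithm of the sample size, the prior scale and the feature norms. Information-theoretic and localized analyses can avoid the logarithm under boundedness or smoothness assumptions (Xu & Raginsky, 2017; Kuzborskij et al., 2019). Theorem 7 needs neither assumption. It pays a constant factor on the training loss, so it is most useful when that loss is small.

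## 6 Conclusions

Conditioning a log-concave prior on convex constraints is an optimal learning rule, even in problems where uniform convergence fails. The reason is a deterministic inequality with the exact constant $2d$, and a version of it holds for every convex loss and temperature. Two questions about constants remain. We have not determined the best constant in the i.i.d. bound $2d/(n+1)$, and we do not know whether the factor $14$ in Theorem 7 can be reduced to $1$.

## A Proofs for Section 3

We begin with a one-dimensional inequality (Lemma 8) and the balanced partition (Lemma 9), which together give Proposition 3. We then bound the growth of the whole feasible set (Lemma 10) and deduce Theorem 2.

### A.1 Proof of Proposition 3

**Lemma 8.** *Let $X$ have a log-concave density $f$ on $\mathbb R$, with $p=\mathbb P(X<0)\in(0,1)$ and $q=1-p$. Then*
$$
f(0)\ge\frac{pq}{2\,\mathbb E[X\mid X\ge0]} .
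$$

*Proof.* Let $F$ be the distribution function. For $x,t\ge0$, the points $0$ and $x-t$ lie in $[-t,x]$ and have the same sum as its endpoints. Log-concavity therefore gives $f(x)f(-t)\le f(0)f(x-t)$. Integrating over $t\ge0$ yields $p\,f(x)\le f(0)F(x)\le f(0)$. Hence
$$
q^2=2\int_0^\infty f(1-F)\le\frac{2f(0)}p\int_0^\infty(1-F)=\frac{2f(0)}p\,q\,\mathbb E[X\mid X\ge0].\qquad\square
$$

**Lemma 9.** *Let $\mu$ be a log-concave probability density. Let $s_1,\dots,s_M$ be nonconstant affine functions, no two of them positively proportional, with $\mu(s_j<0)>0$ for every $j$. Let $C=\{\min_js_j\ge0\}$ have mass $q\in(0,1)$. Then there is $b\in\mathbb R^M$ such that the convex cells*
$$
P_j=\{w: e^{b_j}s_j(w)\le e^{b_k}s_k(w)\text{ for all }k\}
$$
*satisfy $\mu(P_j\cap C)=q\,\mu(P_j)$ for every $j$.*

*Proof.* For any $b$, the cells cover the space. They overlap only in null sets, because $e^{b_j}s_j-e^{b_k}s_k$ is a nonzero affine function for $j\ne k$. Put $h_b=\min_je^{b_j}s_j$, which is nonnegative exactly on $C$, and define
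$$
\Phi(b)=\mathbb E_{\mu|_C}\ln|h_b|-\mathbb E_{\mu|_{C^c}}\ln|h_b| .
$$
Almost everywhere,
$$
\ln|h_b|=\min_j\,(b_j+\ln s_j)\ \text{ on }C,\qquad
\ln|h_b|=\max_{j:\,s_j<0}\,(b_j+\ln|s_j|)\ \text{ on }C^c .
$$
The function $Q=\sum_j\big|\ln|s_j|\big|$ is $\mu$-integrable, since by (F1) and (F2) each $s_j$ has a bounded density with exponential tails. Thus $\Phi$ is finite and Lipschitz. It does not change when a constant is added to all coordinates of $b$.

Normalize so that $\min_jb_j=0$, and let $b_k$ be the largest coordinate. On $C$ we have $\ln|h_b|\le Q$. On $C^c$ we have $\ln|h_b|\ge b_k\mathbf 1\{s_k<0\}-Q$. Therefore
$$
\Phi(b)\le\mathbb E_{\mu|_C}Q+\mathbb E_{\mu|_{C^c}}Q-\big(\max_jb_j\big)\min_j\mu(s_j<0).
$$
The right side tends to $-\infty$ as $\max_jb_j\to\infty$, so $\Phi$ attains its maximum over $\mathbb R^M$.

For each $b$ and almost every $w$, the derivative of $\ln|h_b(w)|$ in $b_j$ is $\mathbf 1\{w\in P_j\}$. The difference quotients are bounded by $1$. By dominated convergence, at a maximizer,
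$$
0=\partial_j\Phi(b)=\frac{\mu(P_j\cap C)}{q}-\frac{\mu(P_j\setminus C)}{1-q}.
$$
This is equivalent to the claim. $\square$

*Proof of Proposition 3.* Put $q=\mu(C)$ and $p=1-q$. We may assume $p>0$. Write $C=\{\min_js_j\ge0\}$ with $s_j$ affine. Since $m\in C$, we have $s_j(m)\ge0$, and
$$
C^\varepsilon=\{w:s_j(w)\ge-\varepsilon s_j(m)\text{ for all }j\}. \tag{2}
$$
Discard every $s_j$ with $\mu(s_j<0)=0$, and keep one function from each group of positively proportional ones. This changes $C$ and $C^\varepsilon$ only by $\mu$-null sets. The remaining functions are nonconstant because $q>0$.

Apply Lemma 9 and replace $s_j$ by $e^{b_j}s_j$, which affects neither $C$ nor (2). Put $h=\min_js_j$ and $\alpha_j=\mu(P_j)$. The sums below run over the cells with $\alpha_j>0$.

Let $f_j$ be the density of $s_j$ under $\mu|_{P_j}$. It is log-concave by (F1). On $P_j$ we have $s_j=h$, so $s_j<0$ there exactly outside $C$. By Lemma 9, $f_j$ puts mass $p$ on the negative half-line. In particular, $0$ is interior to its support, and $f_j$ is continuous at $0$. Lemma 8 gives
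$$
f_j(0)\ge\frac{pq}{2a_j},\qquad\text{where } a_j=\mathbb E_\mu[h\mid P_j\cap C]>0 .
$$

Lemma 9 also gives $\mu|_C(P_j)=\alpha_j$. Hence, for every index $k$,
$$
\bar a:=\sum_j\alpha_ja_j=\mathbb E_{\mu|_C}h\le\mathbb E_{\mu|_C}s_k=s_k(m).
$$
By (2), $C^\varepsilon\setminus C$ therefore contains $\{-\varepsilon\bar a\le h<0\}$. It follows that
$$
\liminf_{\varepsilon\downarrow0}\frac{\mu(C^\varepsilon\setminus C)}\varepsilon
\ge\bar a\sum_j\alpha_jf_j(0)
\ge\frac{pq}2\Big(\sum_j\alpha_ja_j\Big)\Big(\sum_j\frac{\alpha_j}{a_j}\Big)\ge\frac{pq}2 .
$$
The last step is the Cauchy–Schwarz inequality with $\sum_j\alpha_j=1$. $\square$

### A.2 Proof of Theorem 2

**Lemma 10.** *Let $V$ be closed and convex with $\pi(V)>0$. Let $m$ be the mean of $\pi|_V$, and put $G(t)=\pi(m+t(V-m))$ for $t>0$. Then the right derivative satisfies $G'(1+)\le d\,G(1)$. If $\pi$ is Gaussian, then $G'(1)=d_{\mathrm{eff}}\,G(1)$.*

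*Proof.* A change of variables gives
$$
G(t)=t^d\int_V\pi(m+t(w-m))\,dw. \tag{3}
$$
For $t<1$, log-concavity and Jensen's inequality give
$$
\frac{G(t)}{t^dG(1)}\ge\mathbb E_{\pi|_V}\Big[\Big(\frac{\pi(m)}{\pi(w)}\Big)^{1-t}\Big]
\ge\exp\Big((1-t)\big(\ln\pi(m)-\mathbb E_{\pi|_V}\ln\pi\big)\Big)\ge1 .
$$
By (F1), $\ln G$ is concave. The display shows that its left derivative at $1$ is at most $d$, so its right derivative is too.

If $\pi=\mathcal N(w_0,\Sigma)$, differentiating (3) under the integral gives
$$
\frac{G'(1)}{G(1)}=d-\mathbb E_{\pi|_V}\big[(w-w_0)^\top\Sigma^{-1}(w-m)\big]=d_{\mathrm{eff}}.\qquad\square
$$

*Proof of Theorem 2.* Suppose first that the $C_i$ are closed polyhedra. Put $\mu_i=\pi|_{V_{-i}}$ and $q_i=\mu_i(C_i)=\pi(V)/\pi(V_{-i})$. Each $\mu_i$ is log-concave, and $\mu_i|_{C_i}=\pi|_V$. So Proposition 3 applies to all the pairs $(\mu_i,C_i)$ with the same center $m$.

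The sets $V_{-i}\cap(C_i^\varepsilon\setminus C_i)$ are pairwise disjoint, because a point of the $i$-th set violates constraint $i$ and no other. They all lie in $V^\varepsilon\setminus V$, because $V^\varepsilon=\bigcap_jC_j^\varepsilon$ and $C_j\subseteq C_j^\varepsilon$. Hence
$$
G(1+\varepsilon)-G(1)\ge\sum_i\pi(V_{-i})\,\mu_i(C_i^\varepsilon\setminus C_i).
$$
Divide by $\varepsilon$ and apply Proposition 3:
$$
G'(1+)\ge\frac12\sum_i\pi(V_{-i})\,q_i(1-q_i)=\frac{G(1)}2\sum_i(1-q_i).
$$
Lemma 10 now gives both upper bounds.

For general convex sets, the closure of $C_i$ is the decreasing limit of a sequence of closed polyhedra, and the boundary of $C_i$ is null. Along these sequences, $\pi(V)$, each $\pi(V_{-i})$ and $\operatorname{Cov}(\pi|_V)$ converge, by dominated convergence. Both bounds pass to the limit.

For sharpness, take $\pi=\mathcal N(0,I)$ and the $2d$ sets $\{w_j\le r\}$ and $\{w_j\ge-r\}$. Let any further sets be $\mathbb R^d$. For each of the first $2d$ sets, $q_i=\pi(|w_1|\le r)/\pi(w_1\le r)$, which tends to $0$ as $r\downarrow0$. $\square$

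## B Proofs for Section 4

### B.1 Proof of Proposition 4

Write $D=D(S)$. For $I\subseteq[n]$ of size $k\ge1$, Definition 1 gives
$$
\frac1k\sum_{i\in I}\frac1{Z(S_{I\setminus\{i\}})}=\Big(1-\frac{\Delta(S_I)}k\Big)\frac1{Z(S_I)}\ge\Big(1-\frac Dk\Big)\frac1{Z(S_I)} .
$$
Let $r=\lfloor n/2\rfloor$, and let $A$ be the event $\{D\le n/4\}$. On $A$, every $k>r$ has $D/k\le1/2$, and so $1-D/k\ge e^{-2D/k}$. Also, $\sum_{k=r+1}^n1/k\le(n-r)/(r+1)\le1$. Average the display over all $I$ of size $k$, and iterate from $k=n$ down to $k=r+1$. This gives
$$
\frac{\mathbf 1_A\,e^{-2D}}{Z(S)}\le\binom nr^{-1}\sum_{|I|=r}\frac1{Z(S_I)} .
$$

Multiply both sides by $e^{nR(w)/2}\pi(w)\prod_{i=1}^n\kappa(w,z_i)$, integrate over $w$, and take expectations. In the term indexed by $I$, the examples outside $I$ are independent of $S_I$, and each contributes a factor $1-R(w)$. By Tonelli's theorem,
$$
\mathbb E_S\Big[\mathbf 1_A\,e^{-2D}\,\mathbb E_{\rho_S}e^{nR/2}\Big]
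\le\mathbb E_S\,\mathbb E_{\rho_{S_{[r]}}}\big[e^{nR/2}(1-R)^{n-r}\big]\le1,
$$
where the last step uses $n-r\ge n/2$.

By Markov's inequality, the probability that $A$ holds and $nR(w)/2>2D+\ln(1/\delta)$ is at most $\delta$. Outside $A$, the claimed bound exceeds $1$ and holds trivially. For the second claim, first use $e^{n\mathbb E_{\rho_S}R/2}\le\mathbb E_{\rho_S}e^{nR/2}$, and then argue in the same way. $\square$

### B.2 Proof of Theorem 5

Theorem 2 gives $\Delta\le2d$ for every sample and subsample. Part 1 follows from (1). The two high-probability bounds follow from Proposition 4 with $D=2d$.

If $m_S\notin C_z$, then $C_z$ lies in a closed halfspace whose boundary contains $m_S$. By (F3), $\rho_S(C_z^c)\ge1/e$. Thus $\mathbf 1\{m_S\notin C_z\}\le e\,\rho_S(C_z^c)$ for every $z$. Averaging over $z$ gives $R(m_S)\le e\,\mathbb E_{\rho_S}R$. $\square$

### B.3 Proof of Proposition 6

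Choose $N\ge3$ with $(1-\eta^n)^N\le\eta$. Let $B_1,\dots,B_N$ be closed discs centered at distinct points of the unit circle, and let $B_0$ be a closed disc centered at the origin. Give them a common radius so small that each $B_j$ with $j\ge1$ is disjoint from the convex hull of all the other discs.

An example is a random set $J\subseteq[N]$ that contains each index independently with probability $\eta$. Its constraint is the convex hull of $B_0\cup\bigcup_{j\in J}B_j$. A point of $B_j$ with $j\ge1$ satisfies this constraint exactly when $j\in J$, so its risk is $1-\eta$. With probability $1-(1-\eta^n)^N\ge1-\eta$, some index belongs to all $n$ examples, and its disc is feasible. This proves part 1.

For part 2, let $\pi$ mix a standard Gaussian, with weight $\eta/N$, and the uniform distribution on $\bigcup_{j\ge1}B_j$. On the same event, $Z(S)\ge(1-\eta/N)/N\ge1/(2N)$. The posterior mass outside $\bigcup_{j\ge1}B_j$ is then at most $2\eta$. $\square$

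## C Proofs for Section 5

We apply Proposition 3 to the epigraph of a loss (Lemma 11), and then treat small positive losses separately (Lemma 12). Lemma 13 takes the place of Lemma 10.

Call a function *polyhedral* if it is the maximum of $0$ and finitely many affine functions. For a convex Lipschitz function $U$ and a log-concave density $\nu$ with mean $m$, define
$$
\tau_\nu(U)=\mathbb E_\nu\langle\nabla U(w),w-m\rangle
=\tfrac12\,\mathbb E_{w,w'\sim\nu}\langle\nabla U(w)-\nabla U(w'),w-w'\rangle, \tag{4}
$$
where $w$ and $w'$ are independent. This covariance is linear in $U$. By convexity, the last integrand is nonnegative.

### C.1 The effect of one loss

**Lemma 11.** *Let $\mu$ be a log-concave probability density, let $W$ be polyhedral, and let $\nu\propto\mu e^{-W}$. Then*
$$
1-\mathbb E_\mu e^{-W}\le2\tau_\nu(W)+2\nu(W>0).
$$

*Proof.* Write $W=\max\{0,A_1,\dots,A_M\}$ with distinct affine functions $A_j$. On $\mathbb R^{d+1}$, consider the log-concave density $\tilde\mu(w,t)=\mu(w)e^{-t}\mathbf 1\{t\ge0\}$ and the polyhedron $C=\{(w,t):t\ge A_j(w)\text{ for all }j\}$. Then $q:=\tilde\mu(C)=\mathbb E_\mu e^{-W}$.

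Under $\tilde\mu|_C$, the point $w$ has law $\nu$, and $t-W(w)$ is standard exponential. So the mean of $\tilde\mu|_C$ is $(m,\bar t)$, with $\bar t=1+\mathbb E_\nu W$. Note that $\bar t>A_j(m)$ for every $j$. By (2),
$$
\tilde\mu(C^\varepsilon)=\mathbb E_\mu e^{-W_\varepsilon},\qquad
W_\varepsilon(w)=\max\Big\{0,\ \max_j\big[A_j(w)-\varepsilon(\bar t-A_j(m))\big]\Big\}.
$$

On $\{W=0\}$ we have $W_\varepsilon=0$, and $\nabla W=0$ almost everywhere. At almost every $w$ with $W(w)>0$, a single $A_j$ attains the maximum, and it satisfies $A_j(m)=W(w)-\langle\nabla W(w),w-m\rangle$. By dominated convergence,
$$
\begin{aligned}
\lim_{\varepsilon\downarrow0}\frac{\tilde\mu(C^\varepsilon\setminus C)}{\varepsilon q}
&=\mathbb E_\nu\big[\mathbf 1\{W>0\}\big(\bar t-W+\langle\nabla W,w-m\rangle\big)\big]\\
&=\nu(W>0)(1+\mathbb E_\nu W)-\mathbb E_\nu W+\tau_\nu(W)\\
&\le\nu(W>0)+\tau_\nu(W).
\end{aligned}
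$$
By Proposition 3, the left side is at least $(1-q)/2$. $\square$

**Lemma 12.** *Let $\mu$ be a log-concave probability density, let $U$ be polyhedral, and let $\nu\propto\mu e^{-U}$. Then*
$$
1-\mathbb E_\mu e^{-U}\le14\,\mathbb E_\nu U+6\,\tau_\nu(U).
$$

*Proof.* The function $W=\max\{U-\frac12,0\}$ is polyhedral, and $U-W=\min\{U,\frac12\}$. Put
$$
q=\mathbb E_\mu e^{-U},\qquad q'=\mathbb E_\mu e^{-W},\qquad\nu'\propto\mu e^{-W},\qquad u=\mathbb E_\nu U .
$$
Then $q\le q'\le1$, and $d\nu'/d\nu=(q/q')e^{U-W}\le\sqrt e$. We need three estimates.

First, $e^x-1\le2(\sqrt e-1)x$ on $[0,\frac12]$, so
$$
q'-q=q\,\mathbb E_\nu[e^{U-W}-1]\le2(\sqrt e-1)u .
$$

Second, Markov's inequality gives $\nu'(W>0)\le\sqrt e\,\nu(U>\frac12)\le2\sqrt e\,u$.

Third, the last integrand in (4) is nonnegative, so $\tau_{\nu'}(W)\le e\,\tau_\nu(W)$. Let $m$ be the mean of $\nu$. Convexity and Jensen's inequality give
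$$
\langle\nabla U(w),w-m\rangle\ge U(w)-U(m)\ge-u .
$$
Since $\nabla W=\mathbf 1\{U>\frac12\}\nabla U$ almost everywhere,
$$
\tau_\nu(W)=\tau_\nu(U)-\mathbb E_\nu\big[\mathbf 1\{U\le\tfrac12\}\langle\nabla U,w-m\rangle\big]\le\tau_\nu(U)+u .
$$

Now write $1-q=(q'-q)+(1-q')$, and apply Lemma 11 to the second term:
$$
1-q\le(6\sqrt e-2+2e)\,u+2e\,\tau_\nu(U).
$$
The two coefficients are less than $14$ and $6$. $\square$

### C.2 Proof of Theorem 7

The first part of the next lemma is standard (cf. Kalai & Vempala, 2006).

**Lemma 13.** *Let $L:\mathbb R^d\to[0,\infty)$ be convex, and let $\rho\propto\pi e^{-L}$. Then $\mathbb E_\rho[L+\Omega]\le\inf(L+\Omega)+d$. If $L$ is Lipschitz, then also $\tau_\rho(L)\le d$.*

*Proof.* Put $H=L+\Omega\ge0$, so that $\rho\propto e^{-H}$. By (F2), $\mathbb E_\rho H<\infty$. Fix $v$ with $H(v)<\infty$, and put $w_t=v+t(w-v)$ for $t\in(0,1)$. A change of variables gives
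$$
\mathbb E_\rho\,e^{H(w)-H(w_t)}\le\frac{\int e^{-H(w_t)}\,dw}{\int e^{-H(w)}\,dw}=t^{-d}.
$$
By Jensen's inequality,
$$
\mathbb E_\rho[H(w)-H(w_t)]\le d\ln(1/t). \tag{5}
$$
By convexity, the left side is at least $(1-t)(\mathbb E_\rho H-H(v))$. Dividing by $1-t$ and letting $t\uparrow1$ proves the first claim.

For the second, let $v$ be the mean of $\rho$. Then
$$
\mathbb E_\rho[\Omega(w)-\Omega(w_t)]\ge(1-t)\big(\mathbb E_\rho\Omega-\Omega(v)\big)\ge0,
$$
so (5) also holds with $L$ in place of $H$. Divide by $1-t$ and apply dominated convergence. $\square$

*Proof of Theorem 7.* Put $U_i=\lambda\ell(\cdot,z_i)$ and $L=\sum_iU_i$. Suppose first that each $U_i$ is polyhedral. Apply Lemma 12 with $\mu=\rho_{S_{-i}}$ and $U=U_i$, so that $\nu=\rho_S$. Summing over $i$ and using Lemma 13,
$$
\Delta(S)\le14\,\mathbb E_{\rho_S}L+6\,\tau_{\rho_S}(L)\le14\,\mathbb E_{\rho_S}L+6d .
$$

Every finite nonnegative convex function is the increasing pointwise limit of polyhedral functions. The functions $e^{-x}$ and $xe^{-x}$ are bounded on $[0,\infty)$, so $Z(S)$, each $Z(S_{-i})$ and $\mathbb E_{\rho_S}L$ converge along such approximations. Hence $\Delta(S)\le14\,\mathbb E_{\rho_S}L+6d$ in general.

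Since $\Omega\ge0$, Lemma 13 gives $\mathbb E_{\rho_S}L\le\Lambda(S)+d$. Therefore $\Delta(S)\le14\Lambda(S)+20d$.

Finally, the losses are nonnegative, so $\Lambda(S_I)\le\Lambda(S)$ for every $I\subseteq[n]$. Proposition 4 with $D(S)=14\Lambda(S)+20d$ gives the two high-probability bounds. $\square$
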